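# The Optimal False Non-discovery Rate for Arbitrarily Placed Sparse Signals under Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of the coordinates at which two high dimensional Gaussian means differ, when the covariances are unknown and the sparse differences may occupy any positions. We find the exponent of the minimax marginal false non-discovery rate (mFNR) when the marginal false discovery rate is at most $\alpha$, at every sparsity and signal strength and for all but countably many $\alpha$. The exponent is the smaller of two terms. One measures how well a cluster of signals can hide in noise. The other measures the information left about a coordinate once the signals are deleted, and it makes the exponent depend on $\alpha$. A polynomial time procedure attains the exponent without knowing the sparsity or the strength, needs only $\log p=o(n)$, and controls the false discovery rate in finite samples. We also find the exponent of the minimax weighted Hamming risk. For randomly placed signals of equal size we close the gap between the bounds of Li and Zhong (2014), and show that their rate needs a correction under strong partial correlations.

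## 1. Introduction

A standard route to finding markers of a disease is to compare the expression levels of thousands of genes between two groups of patients. Such data are often modelled by independent vectors
$$X_{ij}\sim \mathrm N(\mu_i,\Sigma_i),\qquad i=1,2,\quad 1\le j\le n_i, \tag{1.1}$$
whose dimension $p$ far exceeds the sample sizes. The target is the support $S$ of $\delta=\mu_1-\mu_2$. Its elements are called signals, and the other coordinates are called nulls. Put
$$n=\frac{n_1n_2}{n_1+n_2},\qquad \Sigma=(\sigma_{jk})=n\Big(\frac{\Sigma_1}{n_1}+\frac{\Sigma_2}{n_2}\Big),\qquad \Omega=(\omega_{jk})=\Sigma^{-1}.$$

For a selected set $\hat S$, let $\mathrm{FP}=|\hat S\setminus S|$ and $\mathrm{FN}=|S\setminus\hat S|$. The false discovery rate (FDR) of Benjamini and Hochberg (1995) is $\mathrm E(\mathrm{FP}/|\hat S|)$, with $0/0=0$. The marginal rates are
$$\mathrm{mFDR}=\frac{\mathrm E(\mathrm{FP})}{\mathrm E|\hat S|},\qquad \mathrm{mFNR}=\frac{\mathrm E(\mathrm{FN})}{p-\mathrm E|\hat S|}.$$
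For independent coordinates, the best balance between the two kinds of error is well understood (Arias-Castro and Chen, 2017; Butucea et al., 2018; Rabinovich et al., 2020; Abraham, Castillo and Roquain, 2024).

Dependence can improve this balance, as Hall and Jin (2010) showed for detection. Li and Zhong (2014) studied recovery in (1.1) when $\Omega$ is sparse, each coordinate is independently a signal with probability $p^{-\beta}$ for some $\beta>1/2$, and the signals have size close to $\sqrt{2r\log p/n}$. Up to logarithmic factors, their theorems place the optimal mFNR between
$$p^{-\beta-(\sqrt{\bar\omega r}-\sqrt\beta)^2}\quad\text{and}\quad p^{-\beta-(\sqrt{\underline\omega r}-\sqrt\beta)^2}, \tag{1.2}$$
where $\underline\omega$ and $\bar\omega$ are the limiting extreme diagonal entries of $\Omega$. The bounds agree only if $\underline\omega=\bar\omega$.

Related results exist for regression with randomly placed signals. Ji and Jin (2012), Jin, Zhang and Zhang (2014) and Ke, Jin and Fan (2014) found Hamming error exponents. The principle that small, easily confused configurations determine the error comes from that work. Ji and Zhao (2014) obtained the mFNR rate under weak correlations and left stronger correlations open. In the sequence model, Gao and Stoev (2020) studied exact recovery by thresholding under dependence, and Ghosh and Chakrabarti (2026) established Bayes optimality under a known one-factor covariance. Du et al. (2023) use dependence to gain power while controlling the FDR asymptotically.

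Correlated genes often change together, so independent placement of the signals is a real restriction. In this paper $\delta$ is any vector with about $p^{1-\beta}$ nonzero entries of size at least $\sqrt{2r\log p/n}$, where $0<\beta<1$. We show that the minimax mFNR subject to $\mathrm{mFDR}\le\alpha$ is
$$p^{-\beta-\min\{\rho_0,\;r\kappa^*(\alpha)\}+o(1)}, \tag{1.3}$$
except possibly at levels where the exponent jumps. Both terms are defined in Section 2, and the diagonal of $\Omega$ need not be constant. The term $\rho_0$ is the counterpart of the squares in (1.2). The second term has no counterpart there. Because of it, raising $\alpha$ from $0.01$ to $0.05$ can reduce the mFNR by a power of $p$. A related term puts a floor of $r=4(1-\beta)$ under the boundary for full recovery.

The rate (1.3) is attained by a Screening, Deletion and Validation (SDV) procedure. It uses neither $\beta$ nor $r$, and it does not estimate the whole of $\Omega$. For randomly placed signals it attains the upper bound in (1.2), or a better one, when the partial correlations are at most $\sqrt3/2$ in absolute value. Some such restriction is necessary: we determine the optimal exponent for random signals of equal size, and it can be worse than (1.2) asserts.

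Section 2 gives the lower bounds. Section 3 reduces the problem to small windows of coordinates. Section 4 presents the procedure and the matching upper bounds. Section 5 works out examples and Section 6 is a discussion. Proofs are in the Appendix.

## 2. Lower Bounds for Arbitrarily Placed Signals

Fix $\beta\in(0,1)$ and $r>0$. Write
$$\ell=\log p,\quad s=p^{1-\beta},\quad \tau=\sqrt{2r\ell},\quad \theta=\sqrt n\,\delta,\quad \lambda(\alpha)=\frac{\alpha}{1-\alpha}.$$
Limits are taken as $p\to\infty$. We use the following conditions.

**(A1).** The means belong to the class $\mathcal D$ defined by $s/2\le|S|\le2s$ and $|\theta_k|\ge\tau$ for all $k\in S$.

**(A2).** The matrices $\Sigma_1$ and $\Sigma_2$ have unit diagonals and eigenvalues in $[C_0^{-1},C_0]$.

**(A3).** $\phi(\eta):=\sup_p\max_j\sum_k\sigma_{jk}^2\,\mathrm I(|\sigma_{jk}|\le\eta)\to0$ as $\eta\to0$.

Condition (A2) is as in Li and Zhong (2014). Given (A2), condition (A3) holds if $\max_j\sum_k|\omega_{jk}|^\zeta$ is bounded for some $\zeta<2$ (see Section A.1); they require $\zeta<1$. It also holds for a stationary sequence whose spectral density is bounded away from zero and infinity.

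For an index set $I$, let $x_I$ be the subvector and $\Sigma_I$ the principal submatrix. Let $x^I$ be $x$ with the entries outside $I$ set to zero. Put $\|x\|_\Omega^2=x'\Omega x$. We often use the identity
$$v_I'\Sigma_I^{-1}v_I=\min\{\|x\|_\Omega^2:\ x_I=v_I\}, \tag{2.1}$$
which shows that the left side increases with $I$.

Let $\mathcal K_j$ consist of the vectors $v$ with $v_j\ne0$ whose nonzero entries all have absolute value at least one. For $j\notin U$ define
$$\kappa_j(U)=\min_{v\in\mathcal K_j}v_{U^c}'\,\Sigma_{U^c}^{-1}\,v_{U^c},\qquad \kappa_j=\kappa_j(\emptyset). \tag{2.2}$$
Thus $\kappa_j(U)$ is the least information carried by a configuration with a signal at $j$, after the coordinates in $U$ are deleted. It decreases as $U$ grows, and
$$1\le\kappa_j(U)\le\kappa_j\le\omega_{jj}\le C_0 .$$
Let $\kappa_{(1)}\le\dots\le\kappa_{(p)}$ be the ordered values of the $\kappa_j$, and put $z_i=\log(i/s)/\ell$.

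We begin with the weighted risk $H(\Lambda)=\mathrm E(\mathrm{FN})+p^{-\Lambda}\mathrm E(\mathrm{FP})$, where $\Lambda\ge0$ is fixed. Define
$$\psi(R,b)=\max_{y\in\mathbb R}\min\{(\sqrt R-y)_+^2,\ y_+^2-b\}=
\begin{cases}0,&b>R,\\ (R-b)^2/(4R),&|b|\le R,\\ -b,&b<-R,\end{cases} \tag{2.3}$$
and
$$\psi^*=\min\Big\{\psi(r,-\Lambda),\ \min_{s\le i\le p}\psi(r\kappa_{(i)},z_i-\Lambda)\Big\}.$$

**Theorem 1.** *Assume (A2) and (A3). Every procedure, even one that knows the covariances, satisfies*
$$\sup_{\mathcal D}H(\Lambda)\ge p^{1-\beta-\psi^*-o(1)}.$$

Theorem 3 will show that this bound is attained. Suppose that all but $o(s)$ of the $\kappa_j$ equal a constant $\kappa$. Then the minimax value of $H(0)$ tends to zero above, and to infinity below, the curve
$$r=\max\Big\{4(1-\beta),\ \frac{(1+\sqrt{1-\beta})^2}{\kappa}\Big\}. \tag{2.4}$$
The first branch arises because a coordinate surrounded by signals of unknown size cannot use its neighbors to predict its own noise.

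At a fixed mFDR level, a procedure can afford to select some coordinates of this kind, and the constant $\alpha$ decides how many. Define
$$\kappa^*(\alpha)=\min\Big\{\max_{j\in J}\kappa_j(U):\ U\cap J=\emptyset,\ \ s/2\le|U|\le2s,\ \ |J|\ge\alpha|U\cup J|\Big\}, \tag{2.5}$$
$$\rho_0=\min_{s\ell\le i\le p}\big(\sqrt{r\kappa_{(i)}}-\sqrt{z_i}\big)_+^2,\qquad \rho(\alpha)=\min\{\rho_0,\ r\kappa^*(\alpha)\}. \tag{2.6}$$
Like $\psi^*$, these quantities may depend on $p$.

**Theorem 2.** *Assume (A2) and (A3), and fix $0<\alpha<\alpha''<1$. Every procedure with $\mathrm{mFDR}\le\alpha$ throughout $\mathcal D$, even one that knows the covariances, satisfies*
$$\sup_{\mathcal D}\mathrm{mFNR}\ge p^{-\beta-\rho(\alpha'')-o(1)}.$$

Under independence, $\rho_0=(\sqrt r-\sqrt\beta)_+^2<r$, so the second term in (2.6) never matters. Under dependence either term can be the smaller.

## 3. Data Localization

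Multiplying the data by $\Omega$ mixes each coordinate with signals elsewhere, whose sizes and positions are unrestricted under (A1). We therefore whiten the data only within small windows.

Let $m\to\infty$ be an integer with $m^2=O(\log\ell)$. Call a graph on $\{1,\dots,p\}$ *admissible* if it joins $j\ne k$ whenever $|\sigma_{jk}|>2/m$, and only when $|\sigma_{jk}|>1/(2m)$. The *window* $N_j$ is the ball of radius $m$ about $j$. Since $\sum_k\sigma_{jk}^2\le C_0^2$,
$$k\in N_j\iff j\in N_k,\qquad |N_j|\le D:=(2C_0m)^{2m}=\ell^{o(1)}. \tag{3.1}$$

**Lemma 1.** *Assume (A2) and (A3). The following hold uniformly over admissible graphs and over $j$, $x$ and $U$.*

*(i) For every $x\in\mathbb R^p$ there is a set $M$ with $j\in M\subset N_j$ and $\|x^M\|_\Omega\le\{1+o(1)\}\|x\|_\Omega$.*

*(ii) For $j\notin U$ there is a vector $w$ supported in $N_j$ with $w^{U^c}\in\mathcal K_j$ and*
$$\kappa_j(U\cup N_j^c)\le\kappa_j(U)\le\|w\|_\Omega^2\le\{1+o(1)\}\,\kappa_j(U\cup N_j^c).$$

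Thus a single window keeps almost all the information about $j$, whichever coordinates are deleted. To estimate the windows we need one more condition.

**(A4).** $\log p=o(n)$.

This replaces the requirement of Li and Zhong (2014) that $\log p$ be a power of $n$ with exponent below $1/2$.

Set aside $n_0=\lceil n/\sqrt\ell\,\rceil$ observations from each group. From the remaining *main sample*, compute the means $\bar X_i$, the sample covariances $\hat\Sigma_i$, and
$$Y=\sqrt n(\bar X_1-\bar X_2)=\theta+\xi,\qquad \hat\Sigma=n\Big(\frac{\hat\Sigma_1}{n_1-n_0}+\frac{\hat\Sigma_2}{n_2-n_0}\Big).$$
The noise $\xi$ is a centered Gaussian vector independent of $\hat\Sigma$. Put $\nu=\min(\ell,n/\ell)$ and $m=\lceil\sqrt{\log(2+\nu)}\,\rceil$. Form the windows from the graph $\{|\hat\sigma_{jk}|>1/m\}$. For $I\subset N_j$ let $\|x\|_I^2=x_I'\hat\Sigma_I^{-1}x_I$, and define
$$T_j=\|Y\|_{N_j},\qquad \hat\kappa_j(U)=\min_{v\in\mathcal K_j}\|v\|^2_{N_j\setminus U},\qquad \hat\kappa_j=\hat\kappa_j(\emptyset),\qquad \hat\omega_j=\|e_j\|_{N_j}^2,$$
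where $e_j$ is the $j$th unit vector. An event has *overwhelming probability* if its complement has probability $O(p^{-A})$ for every fixed $A$, uniformly over $\mathcal D$.

**Lemma 2.** *Assume (A2)–(A4). With overwhelming probability, $\hat\Sigma$ has the following properties. Its graph is admissible. Uniformly in $j$, $x$, $I\subset N_j$ and $U\not\ni j$,*
$$\|x\|_I^2=\{1+o(1/m)\}\,x_I'\Sigma_I^{-1}x_I,\qquad \frac{\hat\kappa_j(U)}{\kappa_j(U)}\to1,\qquad \frac{\hat\omega_j}{\omega_{jj}}\to1 .$$
*For each fixed $C$, uniformly in $j$ and $0\le y\le C\sqrt\ell$,*
$$\mathrm P(\|\xi\|_{N_j}\ge y\mid\hat\Sigma)\le p^{o(1/m)}e^{-y^2/2}. \tag{3.2}$$

## 4. SDV Procedure to Recover Signals

Let $i_j$ and $i_j'$ be the ranks of $\hat\kappa_j$ and $\hat\omega_j$ in increasing order, with ties broken by index. Put
$$L=p^{1/m},\qquad t=\ell^{1/4},\qquad A_p=\sum_{k\le p}\frac1k,\qquad u=\frac{\alpha}{4A_p^2},\qquad \alpha_0=\alpha\Big(1-\frac1{A_p}\Big).$$
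The procedure has three steps.

**(1). Screening.** Let $q_j=\min(i_j,i_j')\exp(-T_j^2/2)$. Let $\hat k$ be the largest integer $k\ge0$ such that at least $k$ of the $q_j$ are at most $k/L$. Set $\mathcal M=\{j:q_j\le\hat k/L\}$, so that $|\mathcal M|=\hat k$.

**(2). Deletion.** Let $\mathcal U=\{k:|Y_k|>t\}$ and assign the scores
$$g_j=\begin{cases}0,&j\in\mathcal M\cap\mathcal U,\\ \hat\kappa_j(\mathcal U),&j\in\mathcal M\setminus\mathcal U,\\ \hat\kappa_j,&j\notin\mathcal M.\end{cases}$$
If at most $|\mathcal M|/\ell$ members of $\mathcal M$ satisfy $|N_j\cap\mathcal U|\ge2$, reset the scores of those members to zero. Order the coordinates by increasing score.

**(3). Validation.** Pair the observations that were set aside. Let $P_j$ be the two-sided $t$-test p-value for the $j$th coordinate of the $n_0$ differences. Select the longest initial segment $\hat S$ of the ordering in which the proportion of coordinates with $P_j>u$ is at most $\alpha_0$.

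If some window has more than $\ell$ elements or a singular $\hat\Sigma_{N_j}$, use the natural ordering in step (3). Each $\hat\kappa_j(U)$ is the smallest value of at most $3^{|N_j|}$ convex quadratic programs, so the procedure runs in polynomial time.

The ordering starts with the evident signals. It continues with the coordinates about which the data say least once the large observations are deleted. This is how the allowance of false discoveries is spent. The reset in step (2) is needed only for Theorem 5(iii).

Several ingredients have precedents. Step (1) is a weighted Benjamini–Hochberg rule (Genovese, Roeder and Wasserman, 2006). Deleting apparent signals and inverting the remaining covariance is the basis of the method of Cohen, Sackrowitz and Xu (2009). Step (3) combines sample splitting (Wasserman and Roeder, 2009), ordered testing (Barber and Candès, 2015; Lynch et al., 2017) and the harmonic correction of Benjamini and Yekutieli (2001).

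Call $j$ *regular* if $N_j$ contains a signal and $|\xi_k|\le t$ for all $k\in N_j$.

**Lemma 3.** *Assume (A1)–(A4). With overwhelming probability, $|\mathcal M|\le3Ds$ and all but $s/\ell^2$ members of $\mathcal M$ are regular.*

**Lemma 4.** *Apply step (3) to any ordering computed from the main sample.*

*(i) The FDR is at most $\alpha$.*

*(ii) Under (A2), uniformly over all means, $\mathrm E(\mathrm{FP})\le\alpha\{1-1/(2A_p)\}\mathrm E|\hat S|+O(\ell^3)$.*

*(iii) Assume (A1), (A2) and (A4), and fix $\alpha'<\alpha$. With overwhelming probability, $\hat S$ contains every initial segment $G$ with*
$$|S\setminus G|=o(s)\quad\text{and}\quad|G\setminus S|\le\{\lambda(\alpha')+o(1)\}|S|. \tag{4.1}$$

For the weighted risk with known $\beta$ and $r$, two thresholds suffice. Let $y_0$ and $y_j$ be bounded maximizers in (2.3) for $(R,b)=(r,-\Lambda)$ and $(R,b)=(r\hat\kappa_j,z_{i_j}-\Lambda)$, respectively.

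**Theorem 3.** *Assume (A2)–(A4). Select $j$ if $|Y_j|\ge y_0\sqrt{2\ell}$ and, in addition, either $i_j<s$ or $T_j\ge y_j\sqrt{2\ell}$. Then*
$$\sup_{\mathcal D}H(\Lambda)\le p^{1-\beta-\psi^*+o(1)}.$$

The next theorem is the main result.

**Theorem 4.** *For all means, all positive definite covariances and all sample sizes with $2\le n_0\le\min(n_1,n_2)-2$, the SDV procedure has $\mathrm{FDR}\le\alpha$.*

*Assume further (A2)–(A4) and $\liminf\rho_0>0$, and fix $0<\alpha'<\alpha$. Then, for large $p$,*
$$\sup_{\mathcal D}\mathrm{mFDR}\le\alpha\qquad\text{and}\qquad\sup_{\mathcal D}\mathrm{mFNR}\le p^{-\beta-\rho(\alpha')+o(1)}.$$

The function $\rho(\cdot)$ is bounded and nondecreasing, so it converges pointwise after passing to a subsequence. At every continuity point of the limit, and hence at all but countably many levels, Theorems 2 and 4 give (1.3). If $\rho_0\to0$, the bound in Theorem 2 is attained by selecting nothing.

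We now return to the model of Li and Zhong (2014). The $\theta_k$ are independent and identically distributed, each nonzero with probability $p^{-\beta}$, and expectations include this randomness. Let $\omega_{(1)}\le\dots\le\omega_{(p)}$ be the ordered diagonal entries of $\Omega$. Put
$$\gamma_{jk}=\omega_{jj}+\omega_{kk}-2|\omega_{jk}|,\qquad \mathcal P=\{(j,k):j\ne k,\ \gamma_{jk}<\omega_{jj}\}.$$
Let $\gamma^*(\alpha)$ be the $\lceil\lambda(\alpha)p\rceil$th smallest $\gamma_{jk}$ over $\mathcal P$, or $\infty$ if $\mathcal P$ has fewer elements. Define
$$\tilde\rho_0=\min_{s\ell\le i\le p}\Big\{\beta-z_i+\big(\sqrt{r\omega_{(i)}}-\sqrt{z_i}\big)_+^2\Big\},\qquad \tilde\rho(\alpha)=\min\{\tilde\rho_0,\ r\gamma^*(\alpha)\}.$$

**Theorem 5.** *Assume (A2)–(A4) and $\liminf\tilde\rho_0>0$. Fix $0<\alpha'<\alpha<\alpha''<1$.*

*(i) Let the nonzero $\theta_k$ be $\pm\tau$ with equal probabilities. For a suitable choice of $\mu_2$ given $\delta$, every procedure with $\mathrm{mFDR}\le\alpha$ has $\mathrm{mFNR}\ge p^{-\beta-\tilde\rho(\alpha'')-o(1)}$.*

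*(ii) For the same signals, run SDV with the scores $\tilde g_j=\min_\pm\|Y\pm\tau e_j\|_{N_j}$ on $\mathcal M$ and $\tilde g_j=\infty$ elsewhere. For large $p$ it has $\mathrm{mFDR}\le\alpha$ and $\mathrm{mFNR}\le p^{-\beta-\min\{\tilde\rho(\alpha'),\beta\}+o(1)}$.*

*(iii) Let the nonzero $\theta_k$ have any distribution on $\{|x|\ge\tau\}$. If $\omega_{jk}^2\le\frac34\omega_{jj}\omega_{kk}$ for all $j\ne k$, then for large $p$ the unmodified SDV has $\mathrm{mFDR}\le\alpha$ and $\mathrm{mFNR}\le p^{-\beta-\min\{\tilde\rho_0,\beta\}+o(1)}$.*

For $\beta>1/2$, the truncation at $\beta$ matters only when $\mathrm E(\mathrm{FN})\to0$. Parts (i) and (ii) therefore determine the exponent throughout the region of partial recovery, apart from jump levels. The hypotheses of Theorem 4 of Li and Zhong (2014) force $(\sqrt{\underline\omega r}-\sqrt\beta)^2<\beta$, and $\tilde\rho_0\ge(\sqrt{\underline\omega r}-\sqrt\beta)_+^2-o(1)$. So the bound in (iii) is at least as good as theirs, up to a factor $p^{o(1)}$.

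## 5. Examples

We take $\Sigma_1=\Sigma_2=\Sigma$.

**(a). AR(1) model.** Let $\sigma_{jk}=\varrho^{|j-k|}$ with $0<\varrho<1$. Since $\Omega$ is tridiagonal, $\|v\|_\Omega^2$ is a sum over the runs of nonzero entries of $v\in\mathcal K_j$. A run of length $k$ contributes at least $k/C_0$. A run that avoids both ends contributes
$$\frac{(1-\varrho)^2\sum v_k^2+\varrho\sum(v_{k+1}-v_k)^2}{1-\varrho^2}\ \ge\ \kappa:=\frac{1+\varrho^2}{1-\varrho^2},$$
with equality for a unit vector. Hence $\kappa_j=\kappa$ for all but a bounded number of $j$, and (2.4) applies. For $\varrho=\beta=0.6$ the boundary is $r=1.6$, whereas the second branch alone gives about $1.25$.

Now take $\varrho=0.9$, $\beta=0.6$, $r=0.2$ and $\alpha=0.05$, so that $\rho_0\approx0.37$. In (2.5), let $J$ be every 19th coordinate of a long interval and $U$ the rest of the interval. This gives $\kappa^*(\alpha)\le(1+\varrho^{38})/(1-\varrho^{38})<1.04$. So $\rho(\alpha)\in[0.20,0.21]$, and the second term governs the rate.

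**(b). Equicorrelated blocks.** Let $\Sigma$ consist of blocks of size $b$ with correlation $1/2$. If $k$ coordinates of a block remain after deletion, their precision matrix is $2\{I-\mathbf 1\mathbf 1'/(k+1)\}$. For a vector in $\mathcal K_j$ with $a$ nonzero entries among them, the quadratic form is at least $2a(k+1-a)/(k+1)$. Hence $\kappa_j(U)=2k/(k+1)$, and
$$\rho(\alpha)=\min\Big\{\Big(\sqrt{\frac{2br}{b+1}}-\sqrt\beta\Big)_+^2,\ \frac{2\lceil\alpha b\rceil r}{\lceil\alpha b\rceil+1}\Big\}.$$
The rate (1.3) holds whenever $\alpha b$ is not an integer. For $b=50$ and $r\ge33\beta$, the levels $0.01$, $0.03$ and $0.05$ give $\rho(\alpha)=r$, $4r/3$ and $3r/2$.

**(c). Correlated pairs with random signals.** Let $\Sigma$ consist of $2\times2$ blocks with correlation $\varrho>1/2$. Every $\omega_{jj}$ equals $\omega=1/(1-\varrho^2)$, and $\gamma^*(\alpha)=2\omega(1-\varrho)$ for $\alpha\le1/2$.

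Take $\varrho=0.95$, $\beta=0.6$, $\omega r=1.35$ and $\alpha<1/2$. The hypotheses of Theorem 4 in the 2014 version of Li and Zhong's paper hold, and it asserts an mFNR of at most $p^{-0.75+o(1)}$. By Theorem 5(i), the mFNR is at least $p^{-0.735-o(1)}$. That theorem therefore needs an extra assumption. Its proof uses $\Delta'\Omega\Delta\ge\underline\omega$ for the difference $\Delta$ of two sign patterns, which fails for $\Delta=e_1+e_2$.

## 6. Discussion

A coordinate benefits from dependence because its neighbors help to predict its noise. Signals of unknown size cannot give this help. When signals may lie anywhere, some coordinates lose part of the benefit, and the level $\alpha$ determines how many of them can be selected as a precaution. This explains the second term in (1.3).

Several questions remain. Our rates hold up to factors $p^{o(1)}$ rather than logarithmic factors, and they leave the exponent undetermined at its jumps. Condition (A3) excludes dependence that is carried by many individually negligible correlations. Finally, the tuning of SDV was chosen for the proofs. Its FDR guarantee is exact, but we have not studied its power at moderate dimensions.

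## Appendix: Technical Details

Constants $c$ and $C$ may change from line to line, and $\bar\Phi=1-\Phi$ is the standard normal tail. We use the following case of Theorem 1(i) of Chen, Dafnis and Paouris (2015). Let $Z_1,\dots,Z_k$ be jointly Gaussian vectors satisfying
$$\mathrm{Var}\Big(\sum_au_a'Z_a\Big)\le K\sum_a\mathrm{Var}(u_a'Z_a)\quad\text{for all }u_1,\dots,u_k.$$
Then $\mathrm E\prod_af_a(Z_a)\le\prod_a\{\mathrm Ef_a(Z_a)^K\}^{1/K}$ for nonnegative measurable $f_a$.

Suppose $V$ counts events, the $a$th of which depends only on $Z_a$. The inequality gives $\mathrm Ee^{V/K}\le e^{2\mathrm EV/K}$. Hence, if $K\le\ell$,
$$\mathrm P(V\ge2\mathrm EV+\ell^3)\le e^{-\ell^2}. \tag{A.1}$$
By (A2) and (3.1), this applies to $Z_j=\xi_{N_j}$ with $K=2C_0^2D$. It also applies with $K=C_0$ when $Z_j$ collects the $j$th coordinates of the differences in step (3).

### A.1. Condition (A3) and Proofs of Lemmas 1 and 2

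Call a bounded family of vectors *compressible* if, for every $\epsilon>0$, there is a $k$ such that each member is within Euclidean distance $\epsilon$ of a vector with at most $k$ nonzero entries. If $\max_j\sum_k|\omega_{jk}|^\zeta$ is bounded for some $\zeta<2$, the columns of $\Omega$ are compressible. Then $\Omega$ maps compressible families to compressible families. By (A2), $\Sigma=C_0^{-1}\sum_{a\ge0}(I-\Omega/C_0)^a$, with convergence uniform in $p$. So the columns of $\Sigma$ are compressible. This gives $\phi(\eta)\le k\eta^2+\epsilon^2$, and (A3) follows.

**Proof of Lemma 1.** Fix an integer $R$. Let $M_0=\{j\}$ and $d_0=1$. Given $d_a$, choose $\eta_a\in(0,1)$ with $d_a\phi(\eta_a)\le1/R$, and set
$$M_{a+1}=\{k:|\sigma_{kl}|>\eta_a\text{ for some }l\in M_a\},\qquad d_{a+1}=d_aC_0^2/\eta_a^2 .$$
These sets increase, and $|M_a|\le d_a$. The block of $\Sigma$ with rows $M_{a+1}^c$ and columns $M_a$ has Frobenius norm at most $R^{-1/2}$. The $\eta_a$ do not depend on $p$ or $j$, so $M_{2R}\subset N_j$ for large $p$.

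Let $y=\Omega x$. On one of the $R$ disjoint shells $M_{2b+2}\setminus M_{2b}$, $0\le b<R$, the Euclidean norm of $y$ is at most $R^{-1/2}\|y\|$. Take $M=M_{2b+1}$. Splitting off the part of $y$ on this shell gives
$$\|(\Sigma y^M)^{M^c}\|+\|(\Sigma y^{M^c})^M\|\le2(1+C_0)R^{-1/2}\|y\|.$$
We have $x^M=\Sigma y^M-(\Sigma y^M)^{M^c}+(\Sigma y^{M^c})^M$ and
$$\|\Sigma y^M\|_\Omega^2\le y'\Sigma y+2|(y^M)'\Sigma y^{M^c}|.$$
Since $y'\Sigma y=\|x\|_\Omega^2$, condition (A2) gives $\|x^M\|_\Omega\le(1+CR^{-1/2})\|x\|_\Omega$. As $R$ is arbitrary, (i) follows.

For (ii), let $v$ attain $\kappa_j(U\cup N_j^c)$. Let $x$ be the minimizer in (2.1) with $I=N_j\setminus U$, and put $w=x^M$. Then $w^{U^c}\in\mathcal K_j$. The middle inequality follows from (2.1), and the last from (i). ∎

**Proof of Lemma 2.** The covariance of $\xi$ is $\mathrm E\hat\Sigma$, which lies between $\Sigma$ and $(1+C\ell^{-1/2})\Sigma$. By Bernstein's inequality, the probability that some entry of $\hat\Sigma$ differs from its mean by more than $(\ell/n)^{1/4}$ is at most $Cp^2e^{-c\sqrt{n\ell}}$. So, by (A4), $\max|\hat\sigma_{jk}-\sigma_{jk}|\le C\nu^{-1/4}$ with overwhelming probability.

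On this event the graph is admissible. Since $D=\nu^{o(1)}$, the spectral norm of $\hat\Sigma_I-\Sigma_I$ is $O(D\nu^{-1/4})=o(1/m)$ for $I\subset N_j$. This gives the comparison of quadratic forms, and Lemma 1(ii) then gives the claim for $\hat\kappa_j(U)$. For $\hat\omega_j$, take $v=e_j$ and $I=N_j$ in (2.1). The truncation in Lemma 1(i) turns the minimizer into $e_j$, which proves the claim.

Finally, $\|\xi\|_{N_j}\le\{1+o(1/m)\}\chi$, where $\chi$ is the length of a standard normal vector of dimension at most $D$. We have $\mathrm P(\chi\ge y)\le\exp\{-(y-\sqrt D)_+^2/2\}$ and $\sqrt{D\ell}=o(\ell/m)$. This proves (3.2). ∎

In the proofs of Lemma 3 and of all upper bounds, we condition on a $\hat\Sigma$ with the properties in Lemma 2. Uniformly in $j$, we then have $\hat\kappa_j=\kappa_{(i_j)}+o(1)$ and $\hat\omega_j=\omega_{(i_j')}+o(1)$.

### A.2. Proof of Lemma 3

Call $j$ *far* if $N_j\cap S=\emptyset$. At most $2Ds$ coordinates are not far. For a far $j$ we have $T_j=\|\xi\|_{N_j}$, so for $1\le k\le p$, (3.2) gives
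$$\mathrm P(q_j\le k/L)\le\frac{p^{o(1/m)}k}{L\min(i_j,i_j')}.$$
These bounds sum to at most $2A_pp^{o(1/m)}k/L\le kL^{-1/2}$. By (A.1), with overwhelming probability, at most $2kL^{-1/2}+\ell^3$ far coordinates have $q_j\le k/L$, simultaneously for all $k$. Taking $k=|\mathcal M|$ gives $|\mathcal M|\le3Ds$, and shows that $\mathcal M$ has $o(s/\ell^2)$ far members.

A coordinate that is not far fails to be regular with probability at most $2De^{-c\sqrt\ell}$. By (A.1), with overwhelming probability there are $o(s/\ell^2)$ such coordinates. ∎

### A.3. Proof of Lemma 4

Condition on the main sample, which fixes the ordering $j_1,\dots,j_p$. Let $V_a$ indicate that $j_a$ is null and $P_{j_a}\le u$. Then $\mathrm EV_a\le u$ and
$$\mathrm{FP}\le\alpha_0|\hat S|+\sum_{a\le|\hat S|}V_a .$$
Thus $\mathrm{FP}/|\hat S|\le\alpha_0+\sum_{a\le p}V_a/a$. The mean of the right side is at most $\alpha_0+uA_p\le\alpha$, which proves (i).

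By (A.1), $\sum_{a\le k}V_a\le2uk+\ell^3$ for all $k$, except with probability $pe^{-\ell^2}$. Since $\alpha_0+2u\le\alpha\{1-1/(2A_p)\}$, this proves (ii).

For (iii), the $t$-statistic has the form $(Z+\sqrt{n_0/2}\,\delta_j)/W$, where $Z$ is standard normal and $(n_0-1)W^2\sim\chi^2_{n_0-1}$. As $n_0\ge\sqrt\ell$ for large $p$, we have $\mathrm P(W\notin[1/2,2])=o(u)$. So the critical value at level $u$ is $O(\sqrt{\log\ell})$. For a signal, $\sqrt{n_0/2}\,|\delta_j|\ge\sqrt r\,\ell^{1/4}$, and hence $\mathrm P(P_j>u)=o(1)$.

By (A.1), with overwhelming probability only $o(s)$ signals have $P_j>u$. In a segment satisfying (4.1), the proportion of coordinates with $P_j>u$ is then at most $\alpha'+o(1)<\alpha_0$. ∎

### A.4. Proof of Theorem 1

Given $\delta$, choose $\mu_1=(n/n_1)\Sigma_1\Omega\delta$ and $\mu_2=-(n/n_2)\Sigma_2\Omega\delta$. The Mahalanobis distance between the laws of the full data at $\theta$ and $\theta'$ is then $\|\theta-\theta'\|_\Omega$. Suppose it is at most $d$, and an event has probability $a$ under $\theta$. By the Neyman–Pearson lemma, the probability of its complement under $\theta'$ is at least
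$$f_d(a)=\bar\Phi\{d-\bar\Phi^{-1}(a)\}. \tag{A.2}$$
The function $f_d$ is convex and decreasing.

Here and in Section A.5, the windows come from the graph $\{|\sigma_{jk}|>1/m\}$ with $m=\lceil\sqrt{\log\ell}\,\rceil$.

**Lemma 5.** *Let $U$ and $J$ be disjoint, with $s/2\le|U|\le2s-s/\ell$ and $|J|\ge s/\ell$. Suppose $\kappa_j(U\cup N_j^c)\le\kappa\le C_0$ for all $j\in J$. There is a prior on $\mathcal D$, under which $|S|\le|U|+s/\ell$, such that every procedure satisfies*
$$\mathrm E(\mathrm{FP})\ge\{1-o(1)\}|J|\bar\Phi(x),\qquad \mathrm E(\mathrm{FN})\ge\frac{s}{2\ell^3}\,\bar\Phi(d-x)$$
*for some $x\in[-\infty,\infty]$, where $d=\{1+o(1)\}\tau\sqrt\kappa$.*

**Proof.** For $j\in J$ let $w^{(j)}$ be the vector in Lemma 1(ii), so that $\tau\|w^{(j)}\|_\Omega\le d$. By (2.1), its entries are at most $2\sqrt{C_0}$ in absolute value. Call $B\subset J$ *allowed* if its members have pairwise disjoint windows and $|B|\le s/\ell^2$. For an allowed $B$ set
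$$\theta(B)=(1+2\sqrt{C_0})\,\tau\sum_{k\in U}e_k+\tau\sum_{j\in B}w^{(j)}.$$
Every nonzero entry has size at least $\tau$. The support contains $U$ and at most $D|B|\le s/\ell$ other coordinates.

Give each allowed $B$ a probability $\Pi(B)$ proportional to $\pi^{|B|}$, where $\pi=s/(\ell^3|J|)\le\ell^{-2}$. Subsets of allowed sets are allowed. So $\Pi(j\in B)\le\pi$ and $\mathrm E|B|\le s/\ell^3$.

Let $F_j$ consist of the sets $B\not\ni j$ for which $B\cup\{j\}$ is allowed. At most $D^2$ windows meet $N_j$. A union bound and Markov's inequality give
$$\Pi(F_j)\ge1-\pi D^2-O(1/\ell)=1-o(1).$$
For $B\in F_j$, coordinate $j$ is null under $\theta(B)$ and is a signal under $\theta(B\cup\{j\})$. Also $\Pi(B\cup\{j\})=\pi\Pi(B)$. With $a_{jB}=\mathrm P_{\theta(B)}(j\in\hat S)$, (A.2) yields
$$\mathrm E(\mathrm{FP})\ge\sum_{j\in J}\sum_{B\in F_j}\Pi(B)a_{jB},\qquad \mathrm E(\mathrm{FN})\ge\pi\sum_{j\in J}\sum_{B\in F_j}\Pi(B)f_d(a_{jB}).$$
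The weights sum to $\{1-o(1)\}|J|$. Write the weighted average of the $a_{jB}$ as $\bar\Phi(x)$ and apply Jensen's inequality. ∎

Suppose $|J|=sp^{z+o(1)}$, and write $x=y\sqrt{2\ell}$. By (2.3), one of $(\sqrt{r\kappa}-y)_+^2$ and $y_+^2-z+\Lambda$ is at most $\psi(r\kappa,z-\Lambda)$. Apply $\bar\Phi(v)\ge ce^{-v_+^2/2}/(1+v_+)$ to the corresponding bound in Lemma 5. This gives
$$\sup_{\mathcal D}H(\Lambda)\ge s\,p^{-\psi(r\kappa,z-\Lambda)-o(1)}.$$
It remains to make two choices of $U$ and $J$.

*First choice.* For $s\le i\le p$, let $U$ be the $\lceil s\rceil$ coordinates with the largest $\kappa_j$. Let $J$ be the $i$ coordinates with the smallest $\kappa_j$, with any members of $U$ removed. Then $i/2\le|J|\le i$, so we may take $z=z_i$ and $\kappa=\kappa_{(i)}$.

*Second choice.* Let $J$ consist of $\lceil s/\ell\rceil$ coordinates with disjoint windows. They can be chosen greedily, since $p/D^2\gg s$. Let $U$ be a set of size $\lceil s\rceil$ that is disjoint from $J$ and contains $N_j\setminus\{j\}$ for each $j\in J$. Then $\kappa_j(U\cup N_j^c)=1$, so we may take $z=0$ and $\kappa=1$. ∎

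### A.5. Proof of Theorem 2

The constraint implies $\mathrm E(\mathrm{FP})\le\lambda(\alpha)|S|$ at every point of $\mathcal D$. Also, $\mathrm{mFNR}\ge\mathrm E(\mathrm{FN})/p$.

Use Lemma 5 with the first choice above and $i\ge s\ell$. Then $\bar\Phi(x)\le Cs/i$, so $x\ge\sqrt{2z_i\ell}-O(1)$. Choosing the best $i$ gives $\sup_{\mathcal D}\mathrm E(\mathrm{FN})\ge sp^{-\rho_0-o(1)}$.

Next let $U$ and $J$ attain $\kappa^*(\alpha'')$, so that $|J|\ge\lambda(\alpha'')|U|$. If $|U|>2s-s/\ell$, remove $\lceil s/\ell\rceil$ elements from $U$, and remove from $J$ the $o(s)$ coordinates whose windows contain one of them. For the remaining $j$, the set $U\cup N_j^c$ is unchanged. So Lemma 5 applies with $\kappa=\kappa^*(\alpha'')$, and
$$\bar\Phi(x)\le\frac{\lambda(\alpha)}{\lambda(\alpha'')}+o(1).$$
The right side is bounded away from one, so $x\ge-C$. Hence $\sup_{\mathcal D}\mathrm E(\mathrm{FN})\ge sp^{-r\kappa^*(\alpha'')-o(1)}$. ∎

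### A.6. Proof of Theorem 3

If $j\in S$, then $\theta/\tau\in\mathcal K_j$. Therefore
$$T_j\ge\tau\sqrt{\hat\kappa_j}-\|\xi\|_{N_j}. \tag{A.3}$$
Also $|Y_j|\ge\tau-|\xi_j|$. By (3.2), (2.3) and the continuity of $\psi$, each signal is missed with probability at most $p^{-\psi^*+o(1)}$.

At most $(2D+1)s$ nulls are not far or have $i_j<s$. Each is selected with probability at most $p^{-(y_0)_+^2+o(1)}$. Their total contribution to $H(\Lambda)$ is at most $sp^{-\psi(r,-\Lambda)+o(1)}$.

Every other null has $T_j=\|\xi\|_{N_j}$, and contributes at most
$$p^{-\Lambda-(y_j)_+^2+o(1)}\le(s/i_j)\,p^{-\psi^*+o(1)}.$$
Since $\sum_j1/i_j=A_p=p^{o(1)}$, the theorem follows. ∎

### A.7. Proof of Theorem 4

The FDR bound is Lemma 4(i). The rest of the proof has four steps.

*Step 1: screening.* If a signal has $q_j>s/(4L)$, then $T_j^2<2\log(4Li_j/s)$. By (A.3),
$$\|\xi\|_{N_j}\ge\begin{cases}\sqrt{2\rho_0\ell}-o(\tau),&i_j\ge s\ell,\\ \tau\sqrt{\hat\kappa_j}-o(\tau),&i_j<s\ell.\end{cases} \tag{A.4}$$
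This event has probability $o(1)$. By (A.1), with overwhelming probability at least $s/4$ signals have $q_j\le s/(4L)$. Then $\hat k\ge s/4$, and so
$$\mathcal M\supset\{j:q_j\le s/(4L)\}. \tag{A.5}$$

*Step 2: nulls with small scores.* By Lemma 2, there is a sequence $\epsilon_p\to0$ with $\hat\kappa_j(S)\ge(1-\epsilon_p)\kappa_j(S)$ for all nulls $j$. Consider the initial segment
$$G=\{j:g_j<(1-\epsilon_p)\kappa^*(\alpha')\}.$$
By Lemma 3, with overwhelming probability only $o(s)$ members of $\mathcal M$ are irregular or have had their scores reset.

Every other null has $g_j\ge\hat\kappa_j(S)$. For $j\notin\mathcal M$, this follows from monotonicity in the deleted set. For a regular $j\in\mathcal M$, it follows in the same way because $N_j\cap\mathcal U\subset S$. So, with $o(s)$ exceptions, the nulls in $G$ lie in
$$J=\{j\notin S:\kappa_j(S)<\kappa^*(\alpha')\}.$$
Definition (2.5) forces $|J|<\alpha'|S\cup J|$. Thus $|G\setminus S|\le\{\lambda(\alpha')+o(1)\}|S|$.

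*Step 3: signals with large scores.* Let $j\in S\setminus G$. If $j\in\mathcal M$, then $j\notin\mathcal U$ and $g_j=\hat\kappa_j(\mathcal U)$. On $I=N_j\setminus\mathcal U$ we have $|Y_k|\le t$, so $\|Y\|_I\le Ct\sqrt D=o(\tau)$. Therefore
$$\|\xi\|_{N_j}\ge\|\xi\|_I\ge\|\theta\|_I-o(\tau). \tag{A.6}$$
Here $\|\theta\|_I\ge\tau\sqrt{g_j}\ge\tau\sqrt{\kappa^*(\alpha')}-o(\tau)$. Inequality (A.6) holds for every realization, so it does not matter that $I$ depends on the data.

If $j\notin\mathcal M$ and (A.5) holds, then (A.4) applies, with $\hat\kappa_j=g_j\ge(1-\epsilon_p)\kappa^*(\alpha')$. In both cases $j$ belongs to
$$B=\{j\in S:\|\xi\|_{N_j}\ge\sqrt{2\rho(\alpha')\ell}-o(\tau)\}.$$
By (3.2), $\mathrm E|B|\le sp^{-\rho(\alpha')+o(1)}$. By (A.1), $|B|=o(s)$ with overwhelming probability.

*Step 4: validation.* Steps 2 and 3 verify (4.1). So $G\subset\hat S$ with overwhelming probability, which gives
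$$\mathrm E(\mathrm{FN})\le sp^{-\rho(\alpha')+o(1)},\qquad \mathrm E|\hat S|\ge s/4 .$$
Lemma 4(ii) now shows that $\mathrm{mFDR}\le\alpha$ for large $p$, and that $\mathrm E|\hat S|=O(s)$. Hence $\mathrm{mFNR}=\{1+o(1)\}\mathrm E(\mathrm{FN})/p$. ∎

### A.8. Proof of Theorem 5

*Part (i).* Choose the means as in Section A.4. The constraint gives $\mathrm E(\mathrm{FP})\le\lambda(\alpha)s$.

For $i\ge s\ell$, consider the $i$ coordinates with the smallest $\omega_{jj}$. Their average probability of being selected when null is at most $Cs/i$. For each of them, apply (A.2) conditionally on the other entries of $\theta$. Jensen's inequality then gives
$$\mathrm E(\mathrm{FN})\ge ip^{-\beta}f_{\tau\sqrt{\omega_{(i)}}}(Cs/i).$$
The best $i$ yields $\mathrm E(\mathrm{FN})\ge sp^{-\tilde\rho_0-o(1)}$.

If $\gamma^*(\alpha'')<\infty$, take $\lceil\lambda(\alpha'')p\rceil$ pairs $(j,k)\in\mathcal P$ with $\gamma_{jk}\le\gamma^*(\alpha'')$. Each has $|\omega_{jk}|>1/2$, so every $j$ has at most $4C_0^2$ partners $k$. Let $F_{jk}$ be the event that $k$ is the only signal among $j$ and its partners. It has probability $\{1-o(1)\}p^{-\beta}$, and for fixed $j$ these events are disjoint. So the weighted average of $\mathrm P(j\in\hat S\mid F_{jk})$ is at most $\lambda(\alpha)/\lambda(\alpha'')+o(1)$.

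On $F_{jk}$, move the signal from $k$ to $j$ and multiply it by $\mathrm{sgn}(\omega_{jk})$. This map preserves prior probabilities and moves $\theta$ by the distance $\tau\sqrt{\gamma_{jk}}$. For each $j$, any configuration arises as an image at most $4C_0^2$ times. By (A.2) and Jensen's inequality,
$$\mathrm E(\mathrm{FN})\ge cs\,\bar\Phi\{\tau\sqrt{\gamma^*(\alpha'')}+C\}.$$
This proves (i).

*Preparation for (ii) and (iii).* With overwhelming probability $|S|=\{1+o(1)\}s$, so Lemmas 3 and 4 apply conditionally on $\theta$. Put $\bar\rho=\min(\tilde\rho_0,\beta)$.

Call $j$ *crowded* if $N_j$ contains at least two signals. The expected number of crowded coordinates is at most $D^2p^{1-2\beta}=sp^{-\beta+o(1)}$. The expected number of signals with $i_j'<s\ell$ is also at most $sp^{-\beta+o(1)}$.

An uncrowded signal has $\|\theta\|_{N_j}\ge\tau\sqrt{\hat\omega_j}$. If its rank is $i=i_j'\ge s\ell$, then by (3.2) the probability that $q_j>s/(4L)$ is at most
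$$p^{-(\sqrt{r\omega_{(i)}}-\sqrt{z_i})_+^2+o(1)}\le(p/i)\,p^{-\bar\rho+o(1)}. \tag{A.7}$$
Let $B$ consist of the crowded coordinates and the signals with $i_j'<s\ell$ or $q_j>s/(4L)$. Multiplying (A.7) by $p^{-\beta}$ and summing over $i$ gives $\mathrm E|B|\le sp^{-\bar\rho+o(1)}$.

By Markov's inequality, $|B|\le s/\ell^2$ except with probability $p^{-\bar\rho+o(1)}$. The exceptional event adds at most $sp^{-\bar\rho+o(1)}$ to $\mathrm E(\mathrm{FN})$. Outside it, $|\mathcal M|\ge s/4$ and $S\setminus B\subset\mathcal M$, as in (A.5).

*Part (ii).* Put $\rho=\min\{\tilde\rho(\alpha'),\beta\}\le\bar\rho$. Fix a small $\epsilon>0$, and let $G=\{j:\tilde g_j^2\le2(\rho-2\epsilon)\ell\}$. A signal outside $B$ has $\tilde g_j\le\|\xi\|_{N_j}$. Hence $\mathrm E|S\setminus G|\le sp^{-\rho+2\epsilon+o(1)}$.

All but $o(s)$ nulls in $G$ are regular and uncrowded. For such a null $j$, let $k$ be the signal in $N_j$. Regularity gives $\|\xi\|_{N_j}=o(\tau)$. Lemma 1(i) truncates any extension of $(e_j\pm e_k)_{N_j}$ to $e_j$ or to $e_j\pm e_k$. So, by (2.1),
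$$\tilde g_j\ge\tau\sqrt{\min(\omega_{jj},\gamma_{jk})}-o(\tau).$$
Thus either $r\omega_{jj}<\rho-\epsilon$, or $(j,k)\in\mathcal P$ and $\gamma_{jk}<\gamma^*(\alpha')$.

By the definition of $\tilde\rho_0$, the first alternative holds for at most $\max(s\ell,p^{1-\epsilon})$ values of $j$, and so for $o(p)$ pairs with $k\in N_j$. The second holds for at most $\lambda(\alpha')p$ pairs. Each $k$ occurs in at most $D$ pairs with $k\in N_j$. By Bernstein's inequality, with overwhelming probability at most $\{\lambda(\alpha')+o(1)\}s$ of these pairs have $k\in S$.

Together with Markov's inequality for $|S\setminus G|$, this verifies (4.1) except with probability $p^{-\rho+2\epsilon+o(1)}$. Step 4 of Section A.7 then gives $\mathrm{mFDR}\le\alpha$ and $\mathrm{mFNR}\le p^{-\beta-\rho+2\epsilon+o(1)}$. The procedure does not depend on $\epsilon$, so we may let $\epsilon\to0$.

*Part (iii).* A regular, uncrowded $j$ has $|N_j\cap\mathcal U|\le1$. So at most $2s/\ell^2$ members of $\mathcal M$ have $|N_j\cap\mathcal U|\ge2$, and their scores are reset. A null in $\mathcal M\cap\mathcal U$ is irregular. Hence the initial segment $G=\{j:g_j=0\}$ contains $o(s)$ nulls.

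Let $j$ be a signal outside $B\cup G$. Then $j\notin\mathcal U$, and $N_j\cap\mathcal U\subset\{k\}$ for some $k\ne j$. With $I=N_j\setminus\mathcal U$, identity (2.1) and Lemma 1(i) give
$$\|e_j\|_I^2\ge\min_y\|e_j+ye_k\|_\Omega^2-o(1)=\omega_{jj}-\frac{\omega_{jk}^2}{\omega_{kk}}-o(1)\ge\frac{\omega_{jj}}4-o(1).$$
By (A.6), $\|\xi\|_{N_j}\ge\tau\sqrt{\omega_{jj}}/2-o(\tau)$.

For all $R,z\ge0$ we have $R/4\ge\min\{(\sqrt R-\sqrt z)_+^2,\ z\}$. So the probability of the last event is at most the right side of (A.7). It follows that $\mathrm E|S\setminus G|\le sp^{-\bar\rho+o(1)}$. Markov's inequality verifies (4.1) except with probability $p^{-\bar\rho+o(1)}$, and Step 4 of Section A.7 completes the proof. ∎

## Reference

Abraham, K., Castillo, I. and Roquain, É. (2024). Sharp multiple testing boundary for sparse sequences. *The Annals of Statistics*, **52**, 1564–1591.

Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electronic Journal of Statistics*, **11**, 1983–2001.

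Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *The Annals of Statistics*, **43**, 2055–2085.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society: Series B*, **57**, 289–300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *The Annals of Statistics*, **29**, 1165–1188.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *The Annals of Statistics*, **46**, 1837–1875.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, **280**, 643–689.

Cohen, A., Sackrowitz, H. B. and Xu, M. (2009). A new multiple testing method in the dependent case. *The Annals of Statistics*, **37**, 1518–1544.

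Du, L., Guo, X., Sun, W. and Zou, C. (2023). False discovery rate control under general dependence by symmetrized data aggregation. *Journal of the American Statistical Association*, **118**, 607–621.

Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli*, **26**, 2605–2638.

Genovese, C. R., Roeder, K. and Wasserman, L. (2006). False discovery control with p-value weighting. *Biometrika*, **93**, 509–524.

Ghosh, P. and Chakrabarti, A. (2026). Asymptotic Bayes optimality of sparse multiple testing procedures under one-factor dependence. arXiv:2611.13928.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *The Annals of Statistics*, **38**, 1686–1732.

Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *The Annals of Statistics*, **40**, 73–103.

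Ji, P. and Zhao, Z. (2014). Rate optimal multiple testing procedure in high-dimensional regression. arXiv:1404.2961.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, **15**, 2723–2772.

Ke, Z. T., Jin, J. and Fan, J. (2014). Covariate assisted screening and estimation. *The Annals of Statistics*, **42**, 2202–2242.

Li, J. and Zhong, P.-S. (2014). A rate optimal procedure for sparse signal recovery under dependence. arXiv:1410.2839. A later version appeared in *The Annals of Statistics*, **45** (2017), 557–590. All comparisons in this paper refer to the 2014 version.

Lynch, G., Guo, W., Sarkar, S. K. and Finner, H. (2017). The control of the false discovery rate in fixed sequence multiple testing. *Electronic Journal of Statistics*, **11**, 4649–4673.

Rabinovich, M., Ramdas, A., Jordan, M. I. and Wainwright, M. J. (2020). Optimal rates and trade-offs in multiple testing. *Statistica Sinica*, **30**, 741–762.

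Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *The Annals of Statistics*, **37**, 2178–2201.
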